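# Exact Truncation Error of the Markov Chain Approximation for a Regulated Regime-Switching Model with Long-Run Average Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Li (2025) approximate a long-run average reinsurance, investment and dividend problem by a controlled Markov chain with step $h$, reflected at $\pm B$. Their main theorem gives convergence of the optimal values as $h\to0$, with $B$ fixed and without a rate. We compare the same chain with the original problem, in which the surplus is unbounded. The interest rate, the risk premia, the minimal retention and the minimal dividend rate are taken to be positive, and recurrence is not assumed. We prove that the values $\bar\gamma^h_B$ of the chain converge to the untruncated value $\bar\gamma$ as $h\to0$ and $B\to\infty$ at any relative speed, and that $\bar\gamma$ is finite exactly when an explicit Perron eigenvalue is negative. In that case
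$$\bar\gamma^h_B=\bar\gamma+c_1h-c_2B^{1-\theta}+O(h^2)+o(B^{1-\theta}),$$
where $c_2>0$ and $\theta>1$ solves an explicit eigenvalue equation. In the same case, a graded lattice with $N$ points per regime, chosen independently of the model parameters, gives $\bar\gamma$ with error $O(N^{-2})$.

**Keywords:** long-run average reward; regime switching; Markov chain approximation; truncation error.

## 1. Introduction

Dividend optimization began with De Finetti (1957) and has mostly been developed under a discounted criterion, as in the diffusion model of Asmussen and Taksar (1997). Tapiero, Zuckerman and Kahane (1983) studied a regulated insurer under the long-run average criterion. With regime switching, closed forms are rarely available, and Jin, Yang and Yin (2018) computed ergodic dividend strategies by the Markov chain method of Kushner and Dupuis (2001).

Zeng and Li (2025) applied this method to the joint control of reinsurance, investment and dividends under a minimal cash requirement. They confine the surplus to $[-B,B]$ by reflection, assume positive recurrence, and show that the optimal values converge as the step size vanishes. The reflection is a computational device. Their theorem does not determine its effect on the value, or whether the original value is finite.

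Quantitative results exist under other hypotheses. Song and Yin (2009) obtained rates for switching diffusions with stopping, and Pradhan and Rathia (2026) obtained rates on a finite horizon. For ergodic control on the whole space, Pradhan and Yüksel (2025) and Bayraktar, Kara, Pradhan and Yüksel (2026) proved near optimality of discrete models. Abeille, Bouchard and Croissant (2022) bounded the error of a finite difference scheme, which is the closest result to ours. These three ergodic studies use bounded rewards, uncontrolled volatility and a Lyapunov condition valid for every control. All three hypotheses fail in the numerical example of Zeng and Li. Kim, Tran and Tu (2020) found rates on expanding domains for discounted first-order equations.

Another line of work suggests the size of the truncation error. Randomly compounded quantities have power tails (Kesten, 1973; Goldie, 1991). Versions with Markov switching are due to de Saporta and Yao (2005) and, for ruin probabilities, Ellanskaya and Kabanov (2020). Asmussen and Pihlsgård (2007) found the loss rate at a distant reflecting barrier for uncontrolled Lévy and Markov-modulated processes. In our setting the controller may react to the barrier, so the loss is governed by a nonlinear problem.

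Under the positivity conditions of Assumption 2.1, this paper proves the following.

1. The chain of Zeng and Li converges in value to the untruncated problem, with no relation between $h$ and $B$ beyond alignment of the lattice. We give a necessary and sufficient condition for the limit to be finite (Theorem 5.2(i)).
2. When the limit is finite, we identify the first-order discretization term and the exact asymptotics of the truncation error (Theorem 5.2(ii)). The latter decays only like a power of $B$. To our knowledge it has not been identified before for an ergodic control problem of this kind. Convergence for fixed $B$ is recovered, with a rate, in Corollary 5.3.
3. When the limit is finite, a graded lattice with $N$ points per regime has total error $O(N^{-2})$, however close $\theta$ is to one (Theorem 6.1).

Several tools are borrowed. Comparing generators through Poisson equations follows Talay and Tubaro (1990) and Gurvich (2014), and a corrector for an ergodic control problem appears in Abeille et al. (2022). We also use perturbed test functions (Evans, 1989), limits of monotone schemes (Barles and Souganidis, 1991) and smoothing of subsolutions (Krylov, 2000). The main new step matches a degenerate Bellman problem on the scale $B$ with a Poisson equation on the scale one.

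Section 2 formulates the model, and Section 3 gives estimates for the chain that are uniform in $h$ and $B$. Section 4 solves the dynamic programming equation on the whole line. Section 5 proves the main theorem, Section 6 treats the graded lattice, and Section 7 returns to the numerical example.

## 2. Formulation

Let $\alpha(t)$ be a Markov chain on $\mathcal M=\{0,\dots,m_0-1\}$ with irreducible generator $Q=(q_{ij})$ and stationary law $\pi$. Let $W_1,W_2$ be Brownian motions, with $\alpha,W_1,W_2$ independent. We measure the surplus $X$ from the regulatory threshold $K>0$ and write
$$Y=X-K,\qquad y=x-K,\qquad z=y^+ .$$
The retention, risky fraction and dividend rate form a progressively measurable process $u=(a,s,l)$ with values in
$$\mathcal U=\{a\in[M_a,1],\ s\in[0,M_s],\ l\in[M_l,1],\ s+l\le1\}.$$
The model of Zeng and Li is
$$dY=b(Y,\alpha,u)\,dt+a\sigma_C(\alpha)\,dW_1+s\sigma_S(\alpha)Y^+dW_2 .$$
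With $g_i(u)=sr_1(i)+(1-s-l)r_2-l$, its drift, variance and reward rate are
$$b=\mu_C(i)(\rho-\beta+\beta a)+g_i(u)z,\qquad \sigma^2=a^2\sigma_C^2(i)+s^2\sigma_S^2(i)z^2,\qquad f=b+lz .$$
The optimal value of the untruncated problem is
$$\bar\gamma=\sup_{u(\cdot)}\ \liminf_{T\to\infty}\frac1T\,\mathbb E_{y,i}\int_0^Tf(Y(t),\alpha(t),u(t))\,dt .$$
It will turn out not to depend on $(y,i)$. The following is assumed throughout.

**Assumption 2.1.** The coefficients $\mu_C,\sigma_C,\sigma_S$ are positive, $\beta>\rho>0$, and $0<r_2<r_1(i)$ for all $i$. Moreover $0<M_a\le1$, $M_s>0$ and $0<M_l<1$.

In particular $f$ is nondecreasing in $y$. Put $\bar\mu=\sum_i\pi_i\mu_C(i)$ and $\mathcal L^u\phi=\frac12\sigma^2\phi''+b\phi'+Q\phi$. The letters $c,C$ denote positive constants that depend only on the model, unless stated otherwise. Extrema of functions of $(y,i)$ are taken over both variables.

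The drift is largest at
$$u^\circ=(1,\bar s,M_l),\qquad \bar s=\min\{M_s,1-M_l\},$$
and a superscript $\circ$ means evaluation at $u^\circ$. Let $\Lambda(p)$ be the Perron eigenvalue, and $\psi^p$ a positive right eigenvector, of
$$A(p)=Q+\operatorname{diag}\Big(pg_i^\circ+\tfrac12p(p-1)\bar s^2\sigma_S^2(i)\Big).$$
The function $\Lambda$ is convex, by the Feynman–Kac formula and Hölder's inequality. Also $\Lambda(0)=0$ and $\Lambda(p)\to\infty$ as $p\to\infty$.

For the rest of this section suppose that $\Lambda(1)<0$. Then there is a unique $\theta>1$ with
$$\Lambda(\theta)=0,\tag{2.1}$$
and $\Lambda<0$ on $(0,\theta)$. We write $\psi=\psi^\theta$. The matrix $-A(1)^{-1}=\int_0^\infty e^{tA(1)}dt$ has positive entries, and $g_i^\circ+M_l>0$. Hence
$$v=-A(1)^{-1}(g^\circ+M_l\mathbf 1)>0,\qquad w=\mathbf 1+v=-M_lA(1)^{-1}\mathbf 1 .\tag{2.2}$$
Define
$$\delta_i(u)=-g_i(u)w_i-l-(Qw)_i=(\bar s-s)(r_1(i)-r_2)w_i+(l-M_l)\big((1+r_2)w_i-1\big).$$
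Then $\delta_i(u)\ge c(|s-\bar s|+|l-M_l|)$, and for $y\ge0$,
$$\mathcal L^u(vy)+f=\mathcal L^u(wy)+ly=\mu_C(i)(\rho-\beta+\beta a)w_i-\delta_i(u)y .\tag{2.3}$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Set $P_p=\psi_i^pz^p\chi(y)$ and $P=w_iz^{p_0}\chi(y)$. For $y\ge1$,
$$\mathcal L^uP=\big(-\delta_i(u)-l+O(p_0-1)\big)y^{p_0}+O(y^{p_0-1}).$$
We may therefore fix $p_0>1$ so close to one that
$$\mathcal L^uP\le C-c(1+z)^{p_0}\qquad\text{for all }u\in\mathcal U.\tag{2.4}$$
For $p\ge1$, direct computation also gives
$$\mathcal L^\circ P_p=\Lambda(p)P_p+O\big((1+z)^{p-1}\big).\tag{2.5}$$

## 3. Numerical approximation

### 3.1. Approximating Markov chain

Let $h\le\frac12$ and $B\ge K+2$. As in Zeng and Li (2025), $K$ and $B$ are integer multiples of $h$. Put $B_\pm=B\mp K$ and $S_h=h\mathbb Z\cap[-B_-,B_+]$. We call $-B_--h$ and $B_++h$ the outer nodes. Let
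$$\lambda^\pm=\frac{\sigma^2}{2h^2}+\frac{b^\pm}{h},\qquad \Delta t=(\lambda^++\lambda^--q_{ii})^{-1}.$$
The chain moves from $(y,i)$ to $(y\pm h,i)$ with probability $\lambda^\pm\Delta t$, and to $(y,j)$, $j\neq i$, with probability $q_{ij}\Delta t$. From an outer node it returns instantaneously to the adjacent node. Its optimal value is
$$\bar\gamma^h_B=\sup\ \liminf_{n\to\infty}\frac{\mathbb E\sum_{k<n}f_k\Delta t_k}{\mathbb E\sum_{k<n}\Delta t_k},$$
where the supremum is over nonanticipating strategies.

Let $D$, $D^0$ and $D^2$ be the forward, central and second difference quotients. The generator of the chain is
$$\mathcal L^u_h\phi=\sum_\pm\lambda^\pm\big(\phi(y\pm h)-\phi(y)\big)+Q\phi=\tfrac12(\sigma^2+h|b|)D^2\phi+bD^0\phi+Q\phi .\tag{3.1}$$
For fixed $u$ and $y,y+h\in S_h$, the identity $h(\lambda^+-\lambda^-)=b$ gives
$$\begin{aligned}D(\mathcal L_h^u\phi)(y)={}&\lambda^+(y+h)\big[D\phi(y+h)-D\phi(y)\big]+\lambda^-(y)\big[D\phi(y-h)-D\phi(y)\big]\\&+Db(y)\,D\phi(y)+QD\phi(y).\end{aligned}\tag{3.2}$$

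**Lemma 3.1.** Suppose that $\max_u\{\mathcal L_h^u\phi+f\}\le\Gamma$ on $S_h\times\mathcal M$, and that $\phi$ is at least as large at each outer node as at the adjacent node. Then $\bar\gamma^h_B\le\Gamma$. The statement remains true with all inequalities reversed.

*Proof.* Under any action, the expected increment of $\phi$ over one step, reflection included, is at most $(\Gamma-f)\Delta t$. Sum over the steps, and use that $\phi$ is bounded and $\Delta t$ is bounded away from zero. For the reversed statement use a maximizing feedback. ∎

We shall use an elementary fact twice. If $\tilde Q$ is an irreducible generator on a finite set and $\tilde Q\phi\le C$, then the oscillation of $\phi$ is bounded in terms of $\tilde Q$ and $C$. To see this, normalize $\min\phi=0$ and iterate $\tilde q_{jk}\phi_k\le C+|\tilde q_{jj}|\phi_j$ from a minimum point.

**Lemma 3.2.** There is a function $V^h$, nondecreasing in $y$, with $V^h(0,0)=0$ and
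$$\max_u\{\mathcal L_h^uV^h+f\}=\bar\gamma^h_B\ \text{ on }S_h\times\mathcal M,\qquad DV^h(-B_--h,\cdot)=DV^h(B_+,\cdot)=0.\tag{3.3}$$

*Proof.* Extend functions to the outer nodes by the boundary conditions in (3.3), and let $T\phi=\phi+\tau\max_u\{\mathcal L_h^u\phi+f\}$. For small $\tau>0$, the map $T$ is nonexpansive in the supremum norm. By (3.2) and $Df\ge0$, it also preserves monotonicity in $y$.

Thus for $\frac12<\vartheta<1$ the fixed point $\phi_\vartheta=T(\vartheta\phi_\vartheta)$ is nondecreasing. It satisfies $(1-\vartheta)|\phi_\vartheta|\le\tau\max|f|$, so $\mathcal L_h^\circ\phi_\vartheta\le4\max|f|$. Its oscillation is therefore bounded as $\vartheta\uparrow1$. A limit point of $\phi_\vartheta-\phi_\vartheta(0,0)$ solves (3.3) with some constant on the right, and Lemma 3.1 identifies that constant. ∎

### 3.2. Uniform estimates

**Lemma 3.3.** If $\Lambda(1)<0$, then uniformly in $h$ and $B$,
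$$0\le\bar\gamma^h_B\le C,\qquad 0\le DV^h\le C,\qquad \max_{y\le0}|V^h(y,i)-V^h(y,j)|\le C .$$

*Proof.* The first claim follows from Lemma 3.1 with $\phi=0$ and $\phi=v_iy\chi(y)$. Here we use (2.3) and the fact that $\mathcal L_h^u=\mathcal L^u$ on linear functions.

Let $\Sigma(y)=\frac12\sum_i\pi_i\sigma_C^2(i)DV^h(y,i)$. Average the inequality $\mathcal L_h^\circ V^h+f\le C$ against $\pi$. For $y\le0$ the drift is $\rho\mu_C(i)>0$, so
$$\Sigma(y)-\Sigma(y-h)+ch\Sigma(y)\le Ch,\qquad \Sigma(-B_--h)=0 .$$
By induction $\Sigma\le C/c$. Since $DV^h\ge0$, this bounds $DV^h$ for $y\le0$.

Next let $m$ be the maximum of $(1+DV^h(y,i))/w_i$ over $0\le y\le B_+$. It is bounded if it is attained at $y=0$ or $y=B_+$. Otherwise, let $(y,i)$ attain it and let $u$ be a maximizer in (3.3) at $(y+h,i)$. By (3.2),
$$0\le D(\mathcal L_h^uV^h+f)(y,i)\le m\big(g_i(u)w_i+(Qw)_i\big)+l\le(1-m)l .$$
Hence $m\le1$, which proves the second claim.

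Finally, sum $h\mathcal L_h^\circ V^h\le Ch$ over the nodes of a unit interval in $[-B_-,0]$. The second differences telescope, and $DV^h$ is bounded. It follows that $QV^h\le C$ at each of these nodes, and the elementary fact gives the last claim. ∎

## 4. Dynamic programming equation

Throughout this section $\Lambda(1)<0$.

### 4.1. A solution on the whole line

Consider an operator
$$\mathcal K\phi=k_2\phi''+k_1\phi'+\tilde Q\phi,$$
where $k_1$ and $k_2>0$ are locally Lipschitz and $\tilde Q$ is an irreducible generator. We use the strong maximum principle in the following form. A locally Lipschitz weak solution of $\mathcal K\phi\ge0$ on an open interval that attains its maximum is constant in both variables. For a $C^2$ function on a closed interval, the same holds if the maximum is attained at an endpoint where $\phi'=0$. Both statements follow by applying the scalar results (Gilbarg and Trudinger, 2001, Theorem 8.19 and Lemma 3.4) to $\phi(\cdot,i)-\max\phi$ and then using irreducibility.

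**Lemma 4.1.** Let $k_1,k_2,1/k_2$ be bounded and Lipschitz on $(-\infty,0)$. Let $\phi$ be bounded and locally Lipschitz there, with $\mathcal K\phi\ge0$. Then there are $t_n\to-\infty$ such that, for every $i$,
$$\phi(t_n,i)\to\limsup_{t\to-\infty}\max_j\phi(t,j).$$

*Proof.* We have $\phi''+(k_1/k_2)\phi'\ge-C$. By an integrating factor, a large positive value of $\phi'$ persists over a unit interval to the right, and a large negative value persists to the left. Since $\phi$ is bounded, it is therefore Lipschitz on $(-\infty,-1]$.

Choose $t_n$ along which the upper limit is attained. Along a subsequence, the translates by $t_n$ of $\phi$ and of the coefficients converge locally uniformly. The limit is a weak subsolution on $\mathbb R$ with a maximum at $t=0$, so it is constant. ∎

**Theorem 4.2.** There are constants $\gamma$, $v_-\ge0$, $R\ge2$ and a $C^2$ solution $V$ of
$$\max_u\{\mathcal L^uV+f\}=\gamma\quad\text{on }\mathbb R\times\mathcal M\tag{4.1}$$
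with the following properties.

1. $V'\ge0$, and $V'''$ has a locally Lipschitz extension to each of $(-\infty,0]$ and $[0,\infty)$. For $1\le k\le4$, $|V^{(k)}|\le C(1+z)^{1-k}$ almost everywhere.
2. As $y\to-\infty$, $V'-v_-$ and its derivatives decay exponentially. Moreover $\gamma=\rho\bar\mu(1+v_-)$.
3. As $y\to+\infty$, $V'(y,i)\to v_i$ and $yV''\to0$.
4. The maximum in (4.1) is attained by a Lipschitz feedback $u^*$, and $u^*=u^\circ$ for $|y|\ge R$.

*Proof. Step 1: existence and local regularity.* By (3.1), equation (3.3) is equivalent to
$$D^2V^h=\min_u\frac{2(\bar\gamma^h_B-f-bD^0V^h-QV^h)}{\sigma^2+h|b|}.$$
The denominator is bounded below because $M_a>0$. By Lemma 3.3, $D^2V^h$ is locally bounded. Along a sequence with $h\to0$ and $B\to\infty$, the constants $\bar\gamma^h_B$ converge, and $V^h$ and $DV^h$ converge locally uniformly. By the displayed equation, so does $D^2V^h$. The limit satisfies $0\le V'\le C$ and
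$$V''=\min_u\,2(\gamma-f-bV'-QV)/\sigma^2 ,$$
which is (4.1). Thus $V''$ is locally Lipschitz. On $y\le0$, where $QV$ is bounded, $V''$ is bounded and globally Lipschitz.

The part of $\mathcal L^uV+f$ that depends on $u$ is
$$\begin{aligned}&\Big[\tfrac12a^2\sigma_C^2V''+a\beta\mu_C(1+V')\Big]+z\Big[\tfrac12s^2\sigma_S^2zV''+s(r_1-r_2)(1+V')\Big]\\&\qquad-zl\big[(1+r_2)(1+V')-1\big].\end{aligned}\tag{4.2}$$
It is maximized by $l^*=M_l$ and
$$a^*=M_a\vee\Big(1\vee\frac{-\sigma_C^2V''}{\beta\mu_C(1+V')}\Big)^{-1},\qquad s^*=\bar s\Big(1\vee\frac{-\bar s\sigma_S^2zV''}{(r_1-r_2)(1+V')}\Big)^{-1}.\tag{4.3}$$
These functions are locally Lipschitz, and globally Lipschitz on $y\le0$. Write $\mathcal L^*=\mathcal L^{u^*}$.

With $u$ frozen at $u^*(y,i)$, the function $(\mathcal L^uV+f)(\cdot,i)$ has a maximum at $y$. Differentiating it gives, almost everywhere,
$$\mathcal L^*V'+\mathbf 1_{\{y>0\}}\big[(s^*\sigma_S)^2yV''+g_i(u^*)(1+V')+M_l\big]=0 .\tag{4.4}$$
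This proves the local regularity of $V'''$.

*Step 2: the left end.* On $y<0$ we have $\mathcal L^*V'=0$. Lemma 4.1 gives $y_n\downarrow-\infty$ and $v_-\ge0$ with $V'(y_n,i)\to v_-$ for all $i$. The maximum principle on $[y_{n+1},y_n]$ then gives $V'\to v_-$. Since $V''$ is Lipschitz, $V''\to0$, and so $u^*=u^\circ$ near $-\infty$ by (4.3).

There $(V'-v_-,V'')$ solves a homogeneous linear system with constant coefficients and tends to zero. It therefore decays exponentially, together with its derivatives. Averaging (4.1) against $\pi$ and letting $y\to-\infty$ gives $\gamma=\rho\bar\mu(1+v_-)$.

*Step 3: the right end.* For $\eta,\eta'\in(0,1)$ put $\phi_\pm=vy\pm(\eta wy+\eta'P)$. By (2.3) and (2.4) there is $R_\eta$, independent of $\eta'$, such that
$$\max_u\{\mathcal L^u\phi_++f\}<\gamma<\mathcal L^\circ\phi_-+f\qquad\text{for }y\ge R_\eta .$$
The functions $V-\phi_+$ and $\phi_--V$ tend to $-\infty$. By (4.1) they have no interior maximum on $[R_\eta,\infty)$. Letting $\eta'\to0$ gives $|V-v_iy|\le C_\eta+\eta w_iy$, and hence $V/y\to v_i$.

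The inequality $\mathcal L^\circ V+f\le\gamma$ gives $yV''\le C$ for $y\ge1$. The functions $\xi\mapsto V(r\xi,i)/r$ are thus uniformly semiconcave on $[\frac12,2]$, and they converge to $v_i\xi$ as $r\to\infty$. Their derivatives converge as well, so $V'\to v_i$. Consequently, uniformly in $u$,
$$\frac{\mathcal L^uV+f-\gamma}{y}=\frac{\sigma^2}{2y^2}\,yV''-\delta_i(u)+o(1).$$
Taking $u=u^\circ$ shows that $(yV'')^+\to0$. Taking $u=u^*$ then shows that $\delta_i(u^*)\to0$. Hence $s^*\to\bar s$, and it follows that $yV''\to0$.

By (4.3), $u^*=u^\circ$ for large $y$. There $\sigma^2\ge cy^2$, and (4.4) and its derivative give the bounds on $V'''$ and $V^{(4)}$. ∎

### 4.2. Verification

At a given $(y,i)$, define the loss from using the action $u$, and a weighted distance from $u^*$, by
$$G(u)=\gamma-\mathcal L^uV-f\ge0,\qquad d(u)=|a-a^*|+z|s-s^*|+z(l-M_l).$$
Let $\eta_0=\min_i\rho\mu_C(i)/\sigma_C^2(i)$. For $L\ge1$ define the barrier
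$$\zeta_L(y)=\chi(-y)\,\frac{v_-+\frac12}{\eta_0}\log\big(1+e^{-\eta_0(y+L)}\big).$$
For $y\le-1$,
$$\zeta_L'=-\frac{v_-+\frac12}{1+e^{\eta_0(y+L)}},\qquad 0\le\zeta_L''\le\eta_0|\zeta_L'|,\qquad|\zeta_L'''|\le\eta_0^2|\zeta_L'| .\tag{4.5}$$
On $y\ge-R-1$ its first three derivatives are $O(e^{-\eta_0L})$, and it vanishes for $y\ge-\frac12$.

**Lemma 4.3.** After enlarging $R$, the following hold for all $u$ and $L$:
$$G(u)\ge c\,d(u)^2\quad(|y|\le R),\qquad G(u)\ge c\,d(u)\quad(y\ge R),\tag{4.6}$$
$$G(u)-\mathcal L^u\zeta_L\ge c\,d(u)+c|\zeta_L'|\quad(y\le-R).\tag{4.7}$$

*Proof.* Each of the first two brackets in (4.2) is a quadratic on a subinterval of $[0,1]$, with linear coefficient at least some $c>0$. If its second derivative is at least $-c/2$, its slope is at least $c/2$. Otherwise it is uniformly concave. In both cases it falls at least quadratically away from its maximizer. For large $y$ the first case applies, by Theorem 4.2(3), and the fall is linear. The last bracket is at least $r_2$. This proves (4.6).

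For $y\le-R$ with $R$ large, Theorem 4.2(2) and (4.5) give
$$\partial_a\big[\mathcal L^u(V+\zeta_L)+f\big]=a\sigma_C^2(V''+\zeta_L'')+\beta\mu_C(1+V'+\zeta_L')\ge c .$$
Hence $\mathcal L^u\zeta_L-G(u)\le\mathcal L^\circ\zeta_L-c(1-a)$. The choice of $\eta_0$ gives $\mathcal L^\circ\zeta_L\le-\frac12\rho\mu_C|\zeta_L'|$, and (4.7) follows. ∎

**Theorem 4.4.** For every initial state, $\bar\gamma=\gamma$ and $u^*$ is optimal. Moreover
$$\rho\bar\mu\min_iw_i\le\bar\gamma\le\rho\bar\mu\max_iw_i .\tag{4.8}$$

*Proof.* The function $V+\zeta_L$ is nondecreasing on $y\ge0$, and its slope tends to $-\frac12$ at $-\infty$. It is therefore bounded below. By (4.7),
$$\mathcal L^u(V+\zeta_L)+f\le\gamma+Ce^{-\eta_0L}$$
everywhere. Dynkin's formula, followed by $L\to\infty$, gives $\bar\gamma\le\gamma$.

Under $u^*$ the coefficients are Lipschitz, so the state equation has a strong solution. It satisfies
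$$\mathbb E\int_0^Tf\,dt=\gamma T+V(y,i)-\mathbb EV(Y(T),\alpha(T)).$$
The last expectation is bounded above in $T$, by (2.4) and $V\le C(1+z)$. Thus $u^*$ attains $\gamma$.

To prove (4.8), choose $\nu$ with $(Q\nu)_i=\rho(\bar\mu-\mu_C(i))$, and put $\phi_m=w_iy^+-my^-+m\nu_i$. Wherever $\phi_m(\cdot,i)$ is smooth, (2.3) and a direct computation for $y<0$ give
$$\mathcal L^\circ\phi_m+M_lz\ge m\rho\bar\mu\ \text{ if }m=\min w,\qquad \mathcal L^u\phi_m+lz\le m\rho\bar\mu\ \text{ if }m=\max w .$$

Suppose that $1+v_-<m=\min w$, and take $t<1$ with $tm>1+v_-$. Then $V+y-t\phi_m\to+\infty$ at both ends. Its kinks are concave, so its minimum is attained at a smooth point. At that point
$$\gamma\ge\mathcal L^\circ(V+y)+M_lz\ge t(\mathcal L^\circ\phi_m+M_lz)\ge tm\rho\bar\mu>\gamma,$$
a contradiction.

If $1+v_->m=\max w$, take $t>1$ with $tm<1+v_-$. Now $V+y-t\phi_m$ has a maximum at a smooth point, and there $\gamma\le t(\mathcal L^*\phi_m+M_lz)\le tm\rho\bar\mu<\gamma$. Thus $\min w\le1+v_-\le\max w$, which is (4.8). ∎

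### 4.3. Two Poisson equations

For $1\le p<\theta$ put $\mathcal V_p=P_p+e^{-\eta_0y}\chi(-y)$. Since $u^*=u^\circ$ for $|y|\ge R$, (2.5) and the choice of $\eta_0$ give
$$\mathcal L^*P_p\le C-c(1+z)^p,\qquad \mathcal L^*\mathcal V_p\le C-c\mathcal V_p ,\tag{4.9}$$
with constants depending on $p$.

**Lemma 4.5.** Let $\phi\in C^2$ satisfy $\mathcal L^*\phi\ge0$ and $\phi\le C(1+|y|+z^p)$ for some $1\le p<\theta$. Then $\phi$ is constant.

*Proof.* Take $p<p'<\theta$. For each $\eta>0$, the function $\phi-\eta\mathcal V_{p'}$ attains its maximum. It does so in the compact set $\{\mathcal L^*\mathcal V_{p'}\ge0\}$. Letting $\eta\to0$ shows that $\phi$ attains its supremum, and the strong maximum principle applies. ∎

From now on let
$$p=\max\{1,\theta-1\},\qquad e(y,i)=\tfrac12\big|b(y,i,u^*(y,i))\big|\,V''(y,i).$$

**Lemma 4.6.** There are constants $c_1\in\mathbb R$ and $c_0>0$, and functions $H_1,H_2$ with locally Lipschitz second derivatives, such that
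$$\mathcal L^*H_1=e-c_1,\qquad \mathcal L^*H_2=c_0,\qquad \lim_{y\to\infty}y^{-\theta}H_2(y,i)=\psi_i .$$
For $k=1,2,3$ they satisfy $|H_1^{(k)}|\le C(1+z)^{1-k}$ and $|H_2^{(k)}|\le C(1+z)^{\theta-k}$. Under the feedback $u^*$,
$$c_1=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^Te(Y(t),\alpha(t))\,dt .\tag{4.10}$$

*Proof.* Let $(F,q)$ be either $(e,1)$ or $(-\mathcal L^*P_\theta,p)$. In both cases $F$ is locally Lipschitz and $|F|+(1+z)|F'|\le C(1+z)^q$. For $y\le-R$, $F$ is smooth and $|F'|\le C\exp(cy)$. We first solve $\mathcal L^*H=F-\bar F$ for a suitable constant $\bar F$.

On $[-n,n]$ consider
$$\mathcal L^*H^n=F-\bar F_n,\qquad (H^n)'(\pm n,\cdot)=0,\qquad H^n(0,0)=0 .$$
These are $2m_0+1$ linear conditions on $\bar F_n$ and the $2m_0$ initial values. By the maximum principle the homogeneous problem has only the zero solution, so a solution exists.

Put $\Pi=P_q+|y|\chi(-y)$. Choose $R'\ge R$ so that $\mathcal L^*\Pi\le-c(1+z)^q$ for $|y|\ge R'$, and let
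$$N_n=1+|\bar F_n|+\max_{|y|\le R'}|H^n| .$$
For large $C$, the functions $\pm H^n-CN_n\Pi$ are strict subsolutions on $R'\le|y|\le n$, with negative outward derivative at $\pm n$. Hence $|H^n|\le CN_n(1+\Pi)$.

Suppose that $N_n\to\infty$ along a subsequence. By interior estimates, $(H^n,\bar F_n)/N_n$ has a nonzero limit point $(\tilde H,\tilde F)$, with $\mathcal L^*\tilde H=-\tilde F$ and $\tilde H(0,0)=0$. Lemma 4.5 applies to one of $\pm\tilde H$ and forces $\tilde H=0$ and $\tilde F=0$, a contradiction. So $N_n$ is bounded, and a limit point gives a solution with $|H|\le C(1+\Pi)$.

We claim that $|H^{(k)}|\le C(1+z)^{q-k}$ for $k=1,2,3$. For $y\ge R$, the operator $\mathcal L^\circ$ is uniformly elliptic with bounded coefficients in the variable $\log y$. The claim there follows from interior estimates and the differentiated equation.

For $y\le-R$, interior estimates give $|H'|\le C|y|$, and $\mathcal L^\circ H'=F'$. For large $C$, the functions $\pm H'+C\exp(cy)-\eta y^2$ are strict subsolutions on a left half-line that does not depend on $\eta>0$. Their maxima are attained at its endpoint. Letting $\eta\to0$ bounds $H'$, and interior estimates for $\mathcal L^\circ H'=F'$ bound $H''$ and $H'''$.

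In the first case set $H_1=H$ and $c_1=\bar F$. Dynkin's formula and (4.9) give (4.10). In the second case set $H_2=P_\theta+H$ and $c_0=-\bar F$. If $c_0\le0$, Lemma 4.5 would make $-H_2$ constant, which contradicts $H_2\sim\psi_iy^\theta$. ∎

## 5. Convergence of numerical approximation

In this section limits are taken as $h\to0$ and $B\to\infty$ jointly, unless stated otherwise.

### 5.1. Interpolation and rescaling

Assume $\Lambda(1)<0$. We measure the effect of the upper barrier on its own scale by
$$\Phi_h(\xi,i)=v_i\xi-B_+^{-1}V^h(B_+\xi,i),$$
interpolated linearly between the nodes. The limiting operators are
$$\mathcal A^u\phi=\tfrac12s^2\sigma_S^2\xi^2\phi''+g_i(u)\xi\phi'+Q\phi .$$
They degenerate at $s=0$, so we do not seek a smooth limit. Let $\mathcal C$ be the class of Lipschitz functions $\phi$ on $[0,1]\times\mathcal M$ such that
$$\phi(0,\cdot)=0,\qquad\phi'(\cdot,i)\le v_i,\qquad\mathcal A^u\phi+\xi\delta_i(u)\ge0\ \text{ for every }u\in\mathcal U,$$
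the last inequality being understood in distributions on $(0,1)$.

**Lemma 5.1.** The class $\mathcal C$ has a largest element $\Phi$, and $\Phi_h\to\Phi$ uniformly on $[0,1]$. The constant
$$\kappa=\limsup_{\xi\downarrow0}\max_i\frac{\Phi(\xi,i)}{\psi_i\xi^\theta}$$
is finite and positive. Along some sequence $\xi_n\downarrow0$, the ratio tends to $\kappa$ for every $i$.

*Proof.* By Lemma 3.3, the functions $\Phi_h$ are uniformly Lipschitz, their slopes are at most $v_i$, and $\Phi_h(0,\cdot)\to0$. Between $\xi=1$ and the outer node, the slope equals $v_i$.

In the variable $\xi$, with differences of step $h/B_+$, the operator (3.1) becomes
$$\mathcal A_h^u=\tfrac12(s^2\sigma_S^2\xi^2+\epsilon_1)D^2+(g_i(u)\xi+\epsilon_2)D^0+Q .$$
Here $\epsilon_1$, its Lipschitz constant and $\epsilon_2$ are $O(1/B)$. By (2.3) and (3.3), at the nodes of $(0,1]$,
$$\min_u\{\mathcal A_h^u\Phi_h+\xi\delta_i(u)\}=O(1/B).\tag{5.1}$$
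Let $\Phi$ be a subsequential limit of $\Phi_h$. Testing (5.1) against a nonnegative smooth function with compact support, and summing by parts, shows that $\Phi\in\mathcal C$.

Now let $\phi\in\mathcal C$ and $0<\eta<\frac12$. Take a smooth probability density $\varrho$ with compact support in $(1-\eta,1)$, and put
$$\tilde\phi(\xi,i)=\int r^{-1}\phi(r\xi,i)\varrho(r)\,dr-\eta w_i\xi .$$
This function is smooth near $(0,1]$. The dilations preserve the inequalities defining $\mathcal C$, and $\mathcal A^u(w\xi)\le-M_l\xi$. Therefore
$$\tilde\phi'<v_i,\qquad \mathcal A^u\tilde\phi+\xi\delta_i(u)\ge\eta M_l\xi .$$

Suppose that $\tilde\phi-\Phi$ is positive somewhere. Then the maximum points of $\tilde\phi-\Phi_h$ over the nodes of $[0,1]$ stay away from $0$. The value at the outer node is smaller than the value at $1$. Hence $\mathcal A_h^u\Phi_h\ge\mathcal A_h^u\tilde\phi$ at these points, for all $u$. The left side of (5.1) is then at least $\eta M_l\xi-o(1)$, a contradiction.

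Letting $\eta\to0$ gives $\phi\le\Phi$. Thus every subsequential limit is the largest element of $\mathcal C$, and the whole family converges.

By (2.1), $\mathcal A^\circ(\psi\xi^\theta)=0$, and so $\mathcal A^u(\psi\xi^\theta)\ge-C\delta_i(u)\xi^\theta$. Since $v>0$, the function $c\psi\xi^\theta$ belongs to $\mathcal C$ for small $c$. Hence $\Phi\ge c\psi\xi^\theta$.

For an upper bound, choose $C$ with $C\theta\psi\ge v$ and let $\bar\phi=C\psi\xi^\theta+\eta w\xi$. Its slope exceeds $v_i$ for $\xi\ge1$. If $\Phi-\bar\phi$ were positive somewhere, the same argument would give nodes, bounded away from $0$, at which $\mathcal A_h^\circ\Phi_h\le-\eta M_l\xi+o(1)$. This contradicts (5.1). Hence $\Phi\le C\psi\xi^\theta$.

Finally, $\varphi(t,i)=\Phi(e^t,i)/(\psi_ie^{\theta t})$ is bounded. The inequality $\mathcal A^\circ\Phi\ge0$ becomes
$$\tfrac12\bar s^2\sigma_S^2\varphi''+\big(g_i^\circ+(\theta-\tfrac12)\bar s^2\sigma_S^2\big)\varphi'+\sum_{j\ne i}q_{ij}\frac{\psi_j}{\psi_i}\big(\varphi(t,j)-\varphi(t,i)\big)\ge0 .$$
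Lemma 4.1 supplies the sequence $\xi_n$. ∎

### 5.2. Convergence of the optimal value

**Theorem 5.2.** Let Assumption 2.1 hold, and let $h\to0$ and $B\to\infty$ with $K,B\in h\mathbb Z$.

(i) The value $\bar\gamma\in(0,\infty]$ does not depend on the initial state, and $\bar\gamma^h_B\to\bar\gamma$. It is finite if and only if $\Lambda(1)<0$.

(ii) If $\Lambda(1)<0$, then
$$\bar\gamma^h_B=\bar\gamma+c_1h-c_2B^{1-\theta}+O(h^2)+o(B^{1-\theta}).\tag{5.2}$$
Here $\theta>1$ is given by (2.1), $c_1$ by (4.10), and $c_2=\kappa c_0>0$ by Lemmas 4.6 and 5.1.

*Proof.* Steps 1–4 prove (ii). Together with Theorem 4.4, they also prove (i) when $\Lambda(1)<0$.

*Step 1: consistency.* Let $[V''']_i=V'''(0+,i)-V'''(0-,i)$, and put
$$\hat V=V-\frac{h^2}{12}[V''']_i\,|y|\,\big(1-\chi(|y|)\big).\tag{5.3}$$
At $y=0$ we have $D^2V=V''+\frac h6[V''']_i+O(h^2)$ and $D^2|y|=2/h$, so the terms of order $h$ cancel in $D^2\hat V$. By (3.1) and Theorem 4.2(1), uniformly over all nodes and actions,
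$$\mathcal L_h^u\hat V+f=\bar\gamma-G(u)+\tfrac h2|b|V''+O(h^2).\tag{5.4}$$

*Step 2: test functions.* Put $\varepsilon=B_+^{1-\theta}$ and $\omega=h+\varepsilon(1+z)^{\theta-1}$. Fix $0<\eta<\kappa$. With a constant $M$ to be chosen, define
$$Z_\pm=-hH_1-(\kappa\mp\eta)\varepsilon H_2\pm Mh\varepsilon P_p,\qquad \phi_\pm=\hat V+Z_\pm\pm\zeta_{B/2},$$
$$\Gamma_\pm=\bar\gamma+c_1h-(\kappa\mp\eta)c_0\varepsilon .$$
Once $Mh\le1$, Lemma 4.6 gives $(1+z)^{k-1}|Z_\pm^{(k)}|\le C\omega$ for $k=1,2,3$, with $C$ independent of $M$ and $\eta$. Replacing $u^*$ by $u$ changes $b$ by $O(d(u))$ and $\sigma^2$ by $O((1+z)d(u))$. It follows that
$$|(\mathcal L_h^u-\mathcal L^u)Z_\pm|\le Ch\omega,\qquad |(\mathcal L^u-\mathcal L^*)Z_\pm|+\big|\tfrac h2|b|V''-he\big|\le C\,d(u)\,\omega .$$
Combining these bounds with (5.4) and the equations for $H_1$ and $H_2$, we obtain
$$\mathcal L_h^u(\hat V+Z_\pm)+f=\Gamma_\pm-G(u)\pm Mh\varepsilon\mathcal L^*P_p+O(h\omega)+O(d(u)\omega).\tag{5.5}$$
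Since $p\ge\theta-1$, (4.9) allows us to fix $M$, independently of $\eta$, so that
$$Mh\varepsilon\mathcal L^*P_p+|O(h\omega)|\le C(h^2+h\varepsilon).\tag{5.6}$$

*Step 3: the Bellman inequalities.* By Lemma 5.1 there are arbitrarily small $\xi_0\in(0,1)$ such that
$$(\kappa-\eta)\psi_i\xi_0^\theta<\Phi(\xi_0,i)<(\kappa+\eta)\psi_i\xi_0^\theta\qquad\text{for all }i.\tag{5.7}$$
Let $y_0$ be a node nearest to $\xi_0B_+$. We treat the term $O(d(u)\omega)$ and the barrier in three regions.

- For $R\le y\le y_0$ we have $\omega\le\xi_0^{\theta-1}+o(1)$. Fix $\xi_0$ so small that the term is eventually at most $G(u)$, as (4.6) permits.
- For $|y|\le R$, (4.6) gives $Cd(u)\omega-G(u)\le C\omega^2\le C(h^2+\varepsilon^2)$. Also $\mathcal L_h^u\zeta_{B/2}$ is exponentially small in $B$, and hence $o(\varepsilon)$.
- For $y\le-R$ we have $\omega=h+\varepsilon\to0$. By (4.5), $|(\mathcal L_h^u-\mathcal L^u)\zeta_{B/2}|\le Ch|\zeta_{B/2}'|$. Thus (4.7) eventually gives $Cd(u)\omega-G(u)+\mathcal L_h^u\zeta_{B/2}\le0$.

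For $\phi_+$ we use these estimates for every $u$. For $\phi_-$ we use them with $u=u^*$, where $G=d=0$. Together with (5.5) and (5.6), they show that at all nodes of $[-B_-,y_0]$,
$$\max_u\{\mathcal L_h^u\phi_++f\}\le\Gamma_++Ch^2+o(\varepsilon),\qquad \max_u\{\mathcal L_h^u\phi_-+f\}\ge\Gamma_--Ch^2-o(\varepsilon).\tag{5.8}$$
The constant $C$ does not depend on $\eta$ or $\xi_0$.

*Step 4: matching.* Theorem 4.2(3) and Lemmas 4.6 and 5.1 give
$$B_+^{-1}(V^h-\phi_\pm)(y_0,i)\to(\kappa\mp\eta)\psi_i\xi_0^\theta-\Phi(\xi_0,i).$$
By (5.7), in every regime, $V^h-\phi_+\to-\infty$ and $V^h-\phi_-\to+\infty$ at $y_0$. Both differences stay bounded at $y=0$.

On $[-B_--h,-B_-]$ the slope of $V^h$ is zero. By (4.5), the slope of $\phi_\pm$ there tends to $v_-\mp(v_-+\frac12)$. This limit is negative for $\phi_+$ and positive for $\phi_-$.

Therefore the maximum of $V^h-\phi_+$ over the nodes of $[-B_--h,y_0]$ is eventually attained at neither end. At a maximum point, $\mathcal L_h^uV^h\le\mathcal L_h^u\phi_+$ for every $u$. The reverse inequality holds for $\phi_-$ at a minimum point of $V^h-\phi_-$. By (3.3) and (5.8),
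$$\big|\bar\gamma^h_B-\bar\gamma-c_1h+\kappa c_0\varepsilon\big|\le Ch^2+\eta c_0\varepsilon+o(\varepsilon).$$
Since $\eta$ is arbitrary and $\varepsilon\sim B^{1-\theta}$, this proves (5.2).

*Step 5: the case $\Lambda(1)\ge0$.* For $0\le t<1$, replace the bounds $(M_s,M_l)$ by
$$\big((1-t)\bar s,\ (1-t)M_l+t\big).$$
This shrinks $\mathcal U$, preserves Assumption 2.1, and replaces $g_i^\circ$ by $(1-t)g_i^\circ-t$. The corresponding eigenvalue $\Lambda_t(1)$ is continuous in $t$, is nonnegative at $t=0$, and tends to $-1$ as $t\to1$. Let $t_0$ be its largest zero.

For $t>t_0$, let $w^t$ be the vector (2.2) of the restricted problem. Applying (4.8) and (5.2) to that problem gives
$$\min\{\bar\gamma,\ \liminf\bar\gamma^h_B\}\ge\rho\bar\mu\min_iw_i^t .$$
Multiplying the equation for $w^t$ by a left Perron vector shows that $\max_iw_i^t\ge M_l/|\Lambda_t(1)|$. The same equation gives $q_{ij}w_j^t\le Cw_i^t$ for $j\ne i$. By irreducibility, $\min_iw^t_i\to\infty$ as $t\downarrow t_0$. Hence $\bar\gamma=\infty$ for every initial state, and $\bar\gamma^h_B\to\infty$. ∎

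Let $\bar\gamma_B$ denote the optimal value for the surplus diffusion $X$ reflected at $\pm B$. We take $B/K$ rational, so that aligned lattices exist.

**Corollary 5.3.** Under Assumption 2.1, for each such $B\ge K+2$ we have $|\bar\gamma^h_B-\bar\gamma_B|\le C_Bh$. If $\Lambda(1)<0$, then $\bar\gamma-\bar\gamma_B\sim c_2B^{1-\theta}$ as $B\to\infty$.

*Proof.* For fixed $B$, the reward is bounded, and hence so is $\bar\gamma^h_B$. Take $u=(1,0,M_l)$ in (3.3) and average against $\pi$. With $\Sigma$ as in Lemma 3.3, this gives
$$\Sigma(y)-\Sigma(y-h)\le C_Bh\big(1+\Sigma(y-h)\big).$$
Gronwall's inequality bounds $DV^h$, and the differences between regimes are bounded as in Lemma 3.3.

Step 1 of Theorem 4.2 now yields a solution $V_B$ of the Bellman equation on $[-B_-,B_+]$. Its derivative vanishes at both ends, and its second derivative and its maximizer (4.3) are Lipschitz. Itô's formula identifies its constant with $\bar\gamma_B$.

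Extend $V_B$ by its second-order Taylor polynomials at the ends, and apply Lemma 3.1 to $V_B\pm Mhy^2$ with $M$ large. This proves the first claim. The second follows by letting $h\to0$ in (5.2). ∎

**Remark 1.** For large fixed $B$, refining the lattice does not lead to $\bar\gamma$. The limit in the theorem of Zeng and Li must therefore be read as $\bar\gamma_B$. When $\bar\gamma$ is finite, the corollary gives the exact asymptotics of the remaining gap.

## 6. Numerical algorithm on a graded lattice

A uniform lattice has $N\approx2B/h$ points per regime. Balancing $h$ against $B^{1-\theta}$ in (5.2) gives the order $N^{-(1-1/\theta)}$, which is poor when $\theta$ is close to one. The classical remedy of grading the lattice removes this dependence on $\theta$.

For large $n$ take the nodes
$$y_k=\sinh\big(\tan(k/n)\big),\qquad |k|\le k_n=\lfloor n\arctan(\log^2n)\rfloor ,$$
with outer nodes at $k=\pm(k_n+1)$. There are fewer than $4n$ nodes. At $y_k$ put
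$$h_\pm=|y_{k\pm1}-y_k|,\qquad\bar h=\max\{h_+,h_-\},\qquad\tilde\sigma^2=\max\{\sigma^2,2|b|\bar h\}.$$
Use the positive jump rates
$$\lambda^\pm=\frac{\tilde\sigma^2\pm bh_\mp}{h_\pm(h_++h_-)} .$$
Define the chain from these rates as in Section 3.1. Denote its generator by $\mathcal L_n^u$ and its optimal value by $\tilde\gamma_n$. Lemma 3.1 remains valid, with the same proof.

**Theorem 6.1.** If Assumption 2.1 holds and $\Lambda(1)<0$, then $|\tilde\gamma_n-\bar\gamma|\le Cn^{-2}$ for all large $n$.

*Proof.* Put $\ell=\log^2(2+|y|)$, so that $\ell\le C\log^4n$ on the lattice. Differentiating $\sinh(\tan t)$ twice gives
$$\bar h\le C(1+|y|)\ell/n,\qquad |h_+-h_-|\le C(1+|y|)\ell^2/n^2 .$$
In particular $\bar h=o(1+|y|)$ uniformly. The first three moments of the jump rates are $b$, $\tilde\sigma^2$ and $\tilde\sigma^2(h_+-h_-)+bh_+h_-$. The fourth is at most $\tilde\sigma^2\bar h^2$. Moreover
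$$0\le\tilde\sigma^2-\sigma^2\le\min\{2|b|\bar h,\ b^2\bar h^2/\sigma^2\}.\tag{6.1}$$

Define $\hat V$ by (5.3) with $h=y_1$. The lattice is symmetric about $0$, so the jump of $V'''$ cancels there as before. Taylor's formula and Theorem 4.2(1)–(2) give
$$\mathcal L_n^u\hat V+f=\bar\gamma-G(u)+\tfrac12(\tilde\sigma^2-\sigma^2)V''+O\big(n^{-2}(1+z)^{p_0}\big).$$
Indeed, the remainder is $O(n^{-2}(1+z)\ell^2)$ for $y\ge0$. For $y<0$, the exponential decay of the derivatives absorbs all powers of $|y|$.

If $y\le R$ or $s\ge\bar s/2$, then $b^2/\sigma^2\le C$. By (6.1), the term containing $V''$ can then be included in the remainder. This case covers $u=u^*$. Otherwise that term is $O(\bar h)=o(z)$, while $G(u)\ge cz$ by (4.6). Consequently
$$\max_u\{\mathcal L_n^u\hat V+f\}\le\bar\gamma+Cn^{-2}(1+z)^{p_0},\qquad (\mathcal L_n^u\hat V+f)\big|_{u=u^*}\ge\bar\gamma-Cn^{-2}(1+z)^{p_0}.$$
For $y\le R$ the upper bound retains the term $-G(u)$.

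Next, $(\mathcal L_n^u-\mathcal L^u)P=o(1)(1+z)^{p_0}$ uniformly. So (2.4) holds for $\mathcal L_n^u$ as well.

Take $L=\log^2n$. On $y\le-R$ we have $(\mathcal L_n^u-\mathcal L^u)\zeta_L=o(1)|\zeta_L'|$. For $|y|\le\sqrt n$ this follows from (4.5), because $\bar h\to0$. For $y<-\sqrt n$ it holds because $|\zeta_L'|\ge\frac14$, while $\zeta_L''$ is exponentially small in $|y|$ on the adjacent cells. Thus (4.7) gives $\mathcal L_n^u\zeta_L\le G(u)$ for $y\le-R$. For $y\ge-R$ we have $\mathcal L_n^u\zeta_L=O(n^{-2})$.

For a large fixed $M$, the functions $\phi_\pm=\hat V\pm(Mn^{-2}P+\zeta_L)$ therefore satisfy
$$\max_u\{\mathcal L_n^u\phi_++f\}\le\bar\gamma+Cn^{-2},\qquad \max_u\{\mathcal L_n^u\phi_-+f\}\ge\bar\gamma-Cn^{-2}.$$
On the left outer cell their slopes tend to $v_-\mp(v_-+\frac12)$. On the right outer cell their slopes tend to $\pm\infty$, because $n^{-2}y_{k_n}^{p_0-1}\to\infty$. Lemma 3.1 now gives both bounds. ∎

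## 7. Numerical example and further remarks

### 7.1. Numerical example

Zeng and Li (2025) use two regimes with the following data.

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $q_{01},\ q_{10}$ | $0.05,\ 0.1$ | $r_1$ | $(0.08,0.05)$ |
| $\mu_C=\sigma_C^2$ | $(0.13,0.28)$ | $r_2$ | $0.02$ |
| $\sigma_S$ | $(0.2,0.4)$ | $K$ | $2$ |
| $\rho,\ \beta$ | $0.15,\ 0.25$ | $M_a,\ M_s,\ M_l$ | $0.4,\ 0.3,\ 0.062$ |

Here $\rho-\beta+\beta M_a=0$. Under minimal retention the untruncated surplus has no drift below $K$ and is not positive recurrent. Stability conditions that hold uniformly in the control are thus unavailable.

Our results do apply. We have $g^\circ=(-0.02524,-0.03424)$, so $\Lambda(1)<0$. The matrix $A(7)$ has negative trace and positive determinant, while $\det A(7.1)<0$. Hence $7<\theta<7.1$.

Solving (2.2) gives $w\approx(2.2397,2.1303)$, and $\rho\bar\mu=0.027$. By (4.8),
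$$0.0575\le\bar\gamma\le0.0605 .$$
The figure $0.28$ reported by Zeng and Li for $B=10$ is therefore not close to the untruncated value. Their algorithm uses linear extrapolation at the ends of the lattice in place of reflection, so its output need not equal $\bar\gamma^h_B$ either.

### 7.2. Further remarks

The exponent $\theta$ and the bounds (4.8) require only linear algebra. The constant $c_2$ is characterized and shown to be positive, but it is not given in closed form. We make no claim that $c_1\ne0$.

The proofs use the positivity of the minimal retention for ellipticity. They use the positivity of the risk premia to single out $u^\circ$ at large surplus. The borderline cases $M_a=0$ and $r_1(i)=r_2$ are not covered. Our theorems concern the exact optimal values of the chains, so any error made in computing those values, for instance by a neural network, is additional.
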